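# The Number of Graph Cuts in Iterative Bound Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jegelka and Bilmes minimize cooperative cut energies by solving a sequence of ordinary minimum cut problems. We determine how long this sequence can be when the cost consists of undiscounted edges and $k$ edge classes with a square-root discount and threshold zero. For $m$ edges, integer weights of at most $2^m$, and $1\le k\le m^{c}$ with a small constant $c$, the worst-case number of iterations is $m^{\Theta(k\log m)}$. Thus one class already makes the algorithm superpolynomial, while no fixed number of classes makes it exponential. With linearly many classes, it can take $2^{\Omega(m)}$ iterations and gain a factor $\Omega(\sqrt m)$ in the last one. When the number of classes is unrestricted, computing its output is PSPACE-hard.

## 1. Introduction

In a cooperative cut, a submodular function of the cut edges takes the place of their total weight. Jegelka and Bilmes (2011a) introduced this model for image segmentation, together with a method called *iterative bound minimization*. The method replaces the cost by a modular upper bound that is tight at the current cut, minimizes this bound by a graph cut, and repeats until the cost stops falling. In their experiments, fewer than ten iterations sufficed.

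The quality of the resulting cut has been studied closely (Jegelka & Bilmes, 2011a; 2017; Iyer et al., 2013), but the guarantees already hold for the first iterate. Polynomial running time is obtained by stopping once the relative improvement is small (Iyer et al., 2013). This leaves two questions. Does the method itself converge in polynomial time? If not, how much can stopping early lose?

We answer both for the segmentation cost of Jegelka and Bilmes (2011a, Eqs. 10–13) with threshold zero.

**Definition 1** (Instance with $k$ classes). *An instance consists of a directed graph with terminals $\mathsf s,\mathsf t$, a set $\mathcal E$ of $m$ weighted edges, and disjoint classes $S_1,\dots,S_k\subseteq\mathcal E$. The remaining edges $S_0$ are called modular. The cost of an $(\mathsf s,\mathsf t)$-cut $\Gamma$ is*

$$f(\Gamma)=w(\Gamma\cap S_0)+\sum_{i=1}^k\sqrt{w(\Gamma\cap S_i)}. \tag{1}$$

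The set $S_0$ accounts for the terminal edges and for the undiscounted class used in their experiments. We prove the following.

1. With linearly many classes, there can be $2^{\Omega(m)}$ iterations, and every cut but the last can cost $\Omega(\sqrt m)$ times as much as the last. With no restriction on $k$, computing the output is PSPACE-hard (Theorem 3).
2. With $1\le k\le m^c$ classes and integer weights of at most $2^m$, there can be $m^{\Omega(k\log m)}$ iterations (Theorem 4).
3. For such weights there are never more than $m^{O(k\log m)}$ iterations, even if cuts are replaced by an arbitrary family of feasible sets (Theorem 6).

The logarithm in the exponent has the same source in both directions. The algorithm charges more for adding an edge than it refunds for dropping it. Within a class, edges of relative weight $w$ change each other's prices by about $w^2$. They can therefore pay for the repeated motion only of edges of weight about $w^2$ or less. Weights with $L$ bits leave room for about $\log L$ such scales.

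### 1.1. The algorithm

For a reference set $B\subseteq\mathcal E$, define the *prices*

$$p_B(e)=\begin{cases}f(\mathcal E)-f(\mathcal E\setminus\{e\})& \text{if } e\in B,\\ f(B\cup\{e\})-f(B)&\text{if } e\notin B.\end{cases} \tag{2}$$

The algorithm starts with $B_0=\emptyset$ and lets $B_{t+1}$ be a cut of minimum total price under $p_{B_t}$. It returns $B_T$ for the first $T\ge1$ with $f(B_{T+1})\ge f(B_T)$. We call $T$ the number of iterations. All arithmetic is exact.

By Lemma 1 of Jegelka and Bilmes (2011a), all sets $B,\Gamma$ satisfy

$$f(\Gamma)-f(B)\le p_B(\Gamma)-p_B(B).$$

Hence the algorithm continues whenever the cheapest cut is unique and differs from the current one. Our constructions have unique cheapest cuts, so they do not depend on how ties are broken.

### 1.2. Preliminaries and notation

A cut is given by a binary labeling of the nodes in which $\mathsf s$ has label 1 and $\mathsf t$ has label 0. It consists of the edges that lead from label 1 to label 0. Parallel edges are allowed. Up to an additive constant, modular edges can express unary terms and the pairwise terms $a|u-v|$, $-auv$ and $-a(1-u)(1-v)$ for $a\ge0$ (Kolmogorov & Zabih, 2004).

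Logarithms are binary. We write

$$\pi(w,x)=\sqrt{x+w}-\sqrt x$$

for the price of adding weight $w$ to a class whose cut edges weigh $x$. It decreases in $x$. For $w\le\frac12$ and $x,\theta\in[1,\frac32]$, the mean value theorem gives

$$\frac w3\le\pi(w,x)\le\frac w2,\qquad |\pi(w,x)-\pi(w,\theta)|\ge\frac{w\,|x-\theta|}{12}. \tag{3}$$

## 2. Switches in graph cuts

Both lower bounds are built from switches that react to the cut weight of their class. We first show that the algorithm can simulate such switches.

### 2.1. Switch systems

A *switch system* has parameters $\varepsilon,\eta\in(0,\frac12]$ and classes $S$ with scales $\sigma_S\in(0,1]$. Each switch $i$ belongs to one class and has a weight $w_i\in(0,1]$. A state $z$ declares every switch on ($z_i=1$) or off ($z_i=0$). The *load* of a class is

$$x_S(z)=1+2\sum_{i\in S}w_iz_i .$$

The price $p_i(z)$ of a switch $i\in S$ is $0$ if it is on, and $\sigma_S\,\pi(w_i,x_S(z))$ if it is off.

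The switches are also divided into ordered *blocks*, with budgets $M_1=\varepsilon$ and $M_{j+1}\le\varepsilon M_j$. Each switch is either *visible* or *hidden*. A switch in block $j$ has a *reward* $R_i(z)\in[-M_j,M_j]$ that depends only on visible switches of earlier blocks.

The successor $z'$ of a state $z$ is defined, block by block, by

$$z'_i=1\iff R_i(z')>p_i(z). \tag{4}$$

Note that rewards refer to the new state and prices to the old one. The *margin* of this decision is $|R_i(z')-p_i(z)|$. The initial state and its margins are defined in the same way, with prices $\sigma_S\sqrt{w_i}$.

Rewards must be computed by circuits. Each block has a circuit of binary AND gates with free negations. It may read visible switches and gates of earlier blocks. For a switch $i$ in block $j$, we require

$$\Big|R_i-a_i-\sum_g a_{ig}\,g\Big|\le\eta,\qquad a_{ig}\ge0,\quad \sum_g a_{ig}\le2M_j,\quad |a_i|\le 2M_j, \tag{5}$$

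where $g$ ranges over the gates and inputs of that circuit and their negations. All scales, weights, budgets and coefficients are integer multiples of $\eta$, which is a power of two.

**Lemma 1.** *Suppose that each block has at most $N$ gates and switches and depth at most $\Delta$. Let $K=(4N)^{\Delta+1}$ and assume $\varepsilon\le1/(50K)$. Suppose that, along the trajectory from the initial state, every margin is at least $4\eta$, and every visible switch in block $j$ has margin at least $M_{j+1}/(24\varepsilon)$.*

*Then there is an instance with the same number of classes whose iterates are unique and encode the successive states, until the state stops changing. Its number of edges is linear in the number of gates, switches and nonzero coefficients. After scaling, its weights are integers with $O(\log(1/\eta))$ bits.*

*Proof.* Represent every gate or switch $g$ by nodes $g^+$ and $g^-$, with intended labels $g$ and $1-g$. Negation exchanges the two nodes. We identify nodes with their labels.

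For a gate $g=a\wedge b$ at depth $h\in\{1,\dots,\Delta\}$ in block $j$, let $\gamma=(4N)^{\Delta+1-h}M_j$. Its two nodes *own* the respective terms

$$\gamma\big(|g^+-a^+|+|g^+-b^+|+g^+\big),\qquad \gamma\big(|g^--a^-|+|g^--b^-|+1-g^-\big).$$

The two nodes of a switch $i\in S$ own the respective terms

$$-\Big(a_i+\sum_g a_{ig}\,g^+\Big)i^+,\qquad -\Big(a_i+\sum_g a_{ig}(1-g^-)\Big)(1-i^-).$$

All these terms are expressed by modular edges.

The nodes $i^+$ and $i^-$ also own the edges $(i^+,\mathsf t)$ and $(\mathsf s,i^-)$. These belong to class $S$ and have weight $\sigma_S^2w_i$ each. Every class receives two further edges: an edge $(\mathsf s,\mathsf t)$ of weight $\sigma_S^2$, which is always cut, and an edge $(\mathsf t,\mathsf s)$ of weight $\eta^{-2}$, which is never cut.

Suppose the current cut encodes $z$. By (2), each class edge of a switch that is off has price $p_i(z)$. Each class edge of a switch that is on has a price in $[0,\eta]$. Under the empty reference set, the prices are $\sigma_S\sqrt{w_i}$.

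Order the nodes by blocks. Within a block, list the gates by depth and then the switches. The terms owned by a node involve only that node and earlier ones. Take any labeling other than the one that encodes $z'$, and flip its first wrong node, say in block $j$. The terms owned by later blocks increase by at most

$$2N(4N)^\Delta\sum_{j'>j}M_{j'}\le KM_{j+1}.$$

There are three cases.

- *The node belongs to a gate with coefficient $\gamma$.* Its own term falls by at least $\gamma$. The other terms of its block rise by at most $2N\cdot\gamma/(4N)=\gamma/2$, and $KM_{j+1}<\gamma/2$.
- *The node belongs to a hidden switch.* Its own terms fall by at least the margin minus $2\eta$, which is at least half the margin. No other term changes.
- *The node belongs to a visible switch.* Its own terms again fall by at least half the margin, hence by at least $M_{j+1}/(48\varepsilon)>KM_{j+1}$. No other term of its block changes.

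In each case the total price falls. The intended labeling is therefore the unique minimizer.

Finally, multiply the modular weights by $\eta^{-2}$ and the class weights by $\eta^{-4}$. This makes all weights integral and multiplies $f$ by a constant. □

### 2.2. Two kinds of switches

Our systems have *levels* $j=1,\dots,D$, with weights $w_j\le\varepsilon$. Both $\varepsilon$ and the $w_j$ are powers of two. We put $w_{D+1}=1$, use $D+2$ blocks, and set

$$M_{j+1}=\varepsilon w_jM_j,\qquad \delta=M_{D+2}^2/4,\qquad \eta=\delta^3. \tag{6}$$

A *flag* is a hidden switch of weight $\delta$ with an associated Boolean condition. In block $j$, its reward is $M_j$ if the condition holds and $-M_j$ otherwise.

A *threshold switch* of level $j$ lies in block $j$, has weight $w_j$, and belongs to a class of scale $\sigma=M_j/w_j$. Earlier blocks determine its threshold $\theta$ and whether it is *enabled*. Its reward is $\sigma\pi(w_j,\theta)$ if it is enabled and $-M_j$ otherwise. Loads and thresholds will always lie in $[1,\frac32]$.

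**Lemma 2.** *A flag is on exactly when its condition holds. A threshold switch is initially off. Afterwards, it is on in the new state exactly when it is enabled in the new state and either it was already on or the old load exceeds its new threshold.*

*The margin conditions of Lemma 1 hold if, whenever a switch that was off is enabled in the new state, the old load differs from the new threshold by at least $\delta/2$ for a hidden switch and by at least $w_j/2$ for a visible one.*

*Proof.* The price of a flag lies between $0$ and $\sqrt\delta\le M_j/2$, so the flag follows its condition with margin at least $M_j/2$.

By (3), a threshold switch makes the stated decision with margin at least $M_j/3$ in the initial step, when it is disabled, and when it is already on. In the remaining case it turns on exactly if $x>\theta$, with margin at least $M_j|x-\theta|/12$. This is at least $M_j\delta/24\ge4\eta$. For a visible switch it is at least $M_jw_j/24=M_{j+1}/(24\varepsilon)$. □

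Circuits send information only from earlier blocks to later ones. Loads carry it back. A hidden switch can detect the tiny load of a flag, and its own load is then large enough to move a visible switch.

## 3. Hardness

### 3.1. Many classes

When classes are plentiful, every message to an earlier block can have a class of its own.

**Theorem 3.** *For every even $n$, there is an instance with $O(n)$ edges and $O(n)$-bit integer weights on which the algorithm takes at least $2^n$ iterations, and on which*

$$f(B_t)=\Omega(\sqrt n)\,f(B_T)\qquad\text{for all } 1\le t<T.$$

*With an unrestricted number of classes and weights given in binary, it is PSPACE-hard to decide whether the returned cut contains a given edge.*

Both quantities are optimal up to constants. No cut repeats, so $T\le2^m$. Moreover, for an optimal cut $\Gamma^*$, subadditivity and the Cauchy–Schwarz inequality give $f(B_1)\le\sum_{e\in\Gamma^*}f(\{e\})\le\sqrt m\,f(\Gamma^*)$.

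*Proof.* Let $\Psi(y_1,\dots,y_n)$ be a Boolean formula. Define $V_{n+1}=\Psi$ and

$$V_j=\neg\big(V_{j+1}|_{y_j=0}\wedge V_{j+1}|_{y_j=1}\big).$$

Then $V_1$ is the truth value of $\exists y_1\forall y_2\cdots\forall y_n\,\Psi$, which is PSPACE-hard to compute (Stockmeyer & Meyer, 1973).

*Construction.* Take $D=n$ and $w_j=\varepsilon$. Level $j$ has four classes, called *relays* and indexed by $(j,b,v)$ with $b,v\in\{0,1\}$. A relay contains a flag in block $j+2$ and three threshold switches of level $j$:

- a hidden *sensor* with threshold $1+\delta$;
- a visible *record* with threshold $1+\varepsilon$;
- a visible *release* with threshold $1+3\varepsilon$.

By Lemma 2, an enabled relay whose switches are off rests until its flag is on. The sensor, the record and the release then turn on in three consecutive steps. The distances required by Lemma 2 hold because $2\delta\le\varepsilon/2$.

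The circuits implement the following rules.

- The variable $y_j$ equals 1 exactly if the release of some relay $(j,0,v)$ is on.
- Level 1 is enabled. Level $j+1$ is enabled exactly if level $j$ is enabled and no record $(j,y_j,v)$ is on.
- Level $j\le n$ *reports* $\neg(v\wedge v')$ if the records $(j,0,v)$ and $(j,1,v')$ are on. Level $n+1$ has no switches and reports $\Psi(y)$ whenever it is enabled.
- The flag of $(j,b,v)$ is on exactly if $y_j=b$ and level $j+1$ reports $v$.

*Trajectory.* Suppose level $j$ is enabled and all threshold switches of levels $j,\dots,n$ are off. We claim that, as long as level $j$ stays enabled and $y_1,\dots,y_{j-1}$ stay fixed, it first reports after $5(2^{n+1-j}-1)$ steps and reports $V_j$ from then on.

This is clear for $j=n+1$. For smaller $j$, level $j$ rests until level $j+1$ reports $v=V_{j+1}|_{y_j=0}$, which raises the flag of $(j,0,v)$. The next three steps are as follows.

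1. The sensor turns on.
2. The record turns on. In the same step, all deeper levels are disabled, and their switches and flags turn off.
3. The release turns on. This sets $y_j=1$ and enables the deeper levels. Their threshold switches remain off in this step, since their old loads equal 1.

Level $j+1$ now runs again and reports $v'=V_{j+1}|_{y_j=1}$. Two steps later, the record $(j,1,v')$ is on and level $j$ reports $V_j$. This proves the claim. In particular, level 1 reports after $5(2^n-1)$ steps.

*The last step.* Add a class of scale 1 whose only switch is a flag in block 2. This flag is on exactly if level 1 reports 1. Apply Lemma 1. Before scaling, add a node $u$, with $n$ edges $(u,\mathsf t)$ of weight 1 in the new class. Also add a modular edge $(\mathsf s,u)$ whose weight is a multiple of $\eta$ strictly between $n\pi(1,1+2\delta)$ and $n\pi(1,1)$. The price of the new flag remains in $[0,\sqrt\delta]$, so the simulation is unaffected.

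The edge $(\mathsf s,u)$ is cut up to and including the first iterate in which the new flag is on. In the next iterate it is replaced by the $n$ class edges, and after that nothing changes. Thus $(\mathsf s,u)$ lies in the output exactly if $V_1=0$. Choosing $\varepsilon\le1/(50K)$ requires only polynomially many bits, so this is a polynomial-time reduction.

For the first assertion, take $\Psi\equiv1$. Each block then has constant size, because it can reuse the enabling gate of the preceding block. Each reward takes at most two values and needs at most one coefficient $a_{ig}$. Hence $\varepsilon$ can be a constant, there are $O(n)$ edges, and $\log(1/\eta)=O(n)$.

Before scaling, the edge $(\mathsf s,u)$ weighs at least $n/3$. All other modular edges together weigh $O(K\varepsilon)=O(1)$. The relays cost $O(1)$ in total, since their scales decrease geometrically. Every cut but the last therefore costs at least $n/3$, and the last costs at most $\sqrt{n+2}+O(1)$. □

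### 3.2. Few classes

We now place logarithmically many levels in each class. The main difficulty is that earlier levels change the load by far more than later levels can. The circuits compensate by recomputing the thresholds.

**Theorem 4.** *There is a constant $c>0$ with the following property. For all sufficiently large $m$ and all $1\le k\le m^c$, some instance with $k$ classes, at most $m$ edges and integer weights of at most $2^m$ requires at least $m^{ck\log m}$ iterations.*

*Proof.* Let $q=2^d$ be large and $k\le q$. We build a counter with $D=kd$ digits in base $q$. Congruences are modulo 3.

*Construction.* Put $\varepsilon=2^{-q}$ and assign $d$ consecutive levels to each class. The first level of a class has weight $\varepsilon$, and within a class

$$w_{j+1}=\varepsilon w_j^2 .$$

By (6), the ratio $M_j/w_j$ is constant within a class and at most 1. It is the scale of that class.

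Level $j$ has threshold switches $1,\dots,3q-1$. Switch $i$ is hidden if $i\equiv1$ and visible otherwise. The switches that are on will always form a prefix, whose length we denote by $n_j$. The rules are as follows.

- Level 1 is enabled. Level $j+1$ is enabled exactly if level $j$ is enabled and $n_j\not\equiv2$.
- Level $j\le D$ is *finished* if $n_j=3q-1$. Level $D+1$ has no switches and is finished exactly when it is enabled.
- For $j\le D$, flag $j$ lies in block $j+2$ and in the class of level $j$. It is on exactly if level $j+1$ is finished.

To define the thresholds, let

$$b_j=1+\sum_{j'}6\lfloor n_{j'}/3\rfloor\,w_{j'},$$

where $j'$ ranges over the earlier levels in the class of level $j$. Let $\lambda_j=0$ if $j$ is the last level of its class, and $\lambda_j=2(3q-1)w_{j+1}$ otherwise. Switch $i$ of level $j$ has threshold

$$\theta_{j,i}=b_j+2(i-1)w_j+\begin{cases}\lambda_j+\delta&\text{if it is hidden},\\-w_j&\text{if it is visible}.\end{cases} \tag{7}$$

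The visible switches determine $\lfloor n_j/3\rfloor$, whether $n_j\equiv2$, and whether $n_j=3q-1$. All rewards thus have the required dependence.

*One step.* Initially all $n_j$ are zero. Consider a state of prefix form in which every disabled level has $n_j=0$ and level 1 is not finished. Let $a$ be the first level such that $n_a\not\equiv0$ or flag $a$ is on. Such a level exists, since flag $D$ is on if all $n_j\equiv0$. Level $a$ is not finished: for $a>1$, this would raise flag $a-1$.

We claim that the next step increases $n_a$ by one, resets all deeper counters to zero if the new value is $\equiv2$, and changes no other counter.

First consider the levels $j\le a$ in increasing order. The earlier counters are unchanged and divisible by 3, and the earlier flags are off. Level $j$ therefore stays enabled, and the old load of its class is

$$x=b_j+2n_jw_j+u_j .$$

Here $u_j$ is the contribution of the deeper levels and of the flags $j,j+1,\dots$ that lie in this class. These are at most $3qd$ switches, each of weight at most $\varepsilon w_j$. Hence $0\le u_j\le w_j/4$ for large $q$.

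If flag $j$ is on, then level $j+1$ is finished and all levels beyond it are disabled. Thus $u_j=\lambda_j+2\delta$. If flag $j$ is off, then $u_j\le\lambda_j$. Indeed, $u_j=0$ for the last level of a class, and otherwise

$$u_j=2n_{j+1}w_{j+1}+u_{j+1}\le 2(3q-2)w_{j+1}+w_{j+1}/4 .$$

Comparison with (7) now shows:

- For $i\ge n_j+2$, the threshold exceeds $x$ by at least $3w_j/4$.
- If $n_j\not\equiv0$, then switch $n_j+1$ is visible, and $x$ exceeds its threshold by at least $w_j$.
- If $n_j\equiv0$, then switch $n_j+1$ is hidden, and $x$ exceeds its threshold exactly if flag $j$ is on. The distance is at least $\delta$ either way.

So $n_a$ increases by one and the earlier counters stay fixed.

For the levels $j>a$, we distinguish cases by the old value of $n_a$.

- If $n_a\equiv0$, then level $a+1$ is finished and stays enabled. The levels beyond it stay disabled.
- If $n_a\equiv1$, then all deeper levels are disabled in the new state, and their counters become zero.
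- If $n_a\equiv2$, then all deeper counters are zero and all flags are off. The deeper levels become enabled. For each of them, the old load is at most the new value of $b_j$. Its hidden thresholds are at least $b_j+\delta$ and its visible thresholds at least $b_j+w_j$, so none of its switches turns on.

This proves the claim and verifies the distances in Lemma 2. Once level 1 is finished, all deeper levels are disabled and the state no longer changes.

*Length and size.* For each of the $q$ values $n_j=0,3,\dots,3q-3$, level $j+1$ runs from zero until it is finished. Consequently $(n_1/3,\dots,n_D/3)$ passes through all of $\{0,\dots,q-1\}^D$, and the trajectory has at least $q^{k\log q}$ states.

The $i$-th level of a class has weight $\varepsilon^{2^i-1}$. Hence $M_{D+2}\ge\varepsilon^{2kq+2}$ and $\log(1/\eta)=O(q^3)$.

To compute a reward, a circuit adds polynomially many numbers to obtain $\theta$ and then approximates $\sqrt{\theta+w_j}-\sqrt\theta$. Both arguments lie in $[1,\frac32]$, so $O(q^3)$ terms of the binomial series suffice. Balanced trees of logarithmic-depth adders and multipliers evaluate these series in size $q^{O(1)}$ and depth $O(\log^2q)$. The binary digits of the rounded value of $R_i+M_j$ give the representation (5).

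Thus $K=2^{O(\log^3q)}$, and $\varepsilon\le1/(50K)$ for large $q$. Lemma 1 yields an instance with at most $q^C$ edges and at most $q^C$ bits per weight, for an absolute constant $C$. Take $q$ to be the largest power of two with $q^C\le m$. □

Under the exponential time hypothesis (ETH), 3-SAT on $v$ variables has no $2^{o(v)}$-time algorithm (Impagliazzo & Paturi, 2001). This rules out a faster route to the same output.

**Corollary 5.** *Under ETH, no algorithm computes the returned cut of one-class instances of encoding length $n$ in time $n^{o(\log n)}$.*

*Proof.* Take $k=1$. Read the binary digits of the numbers $\lfloor n_j/3\rfloor$ as an assignment to a given 3-CNF formula on $d^2$ variables. Add a hidden switch of weight $\delta/4$ in block $D+2$. Its reward is $M_{D+2}$ if the assignment satisfies the formula, and $\delta/16$ otherwise.

While this switch is off, its price lies between $\delta/12$ and $M_{D+2}/4$. It therefore turns on at the first satisfying assignment and stays on, always with margin at least $\delta/48\ge4\eta$. It changes the load by only $\delta/2$, so the distances established above still satisfy Lemma 2.

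Its final state decides satisfiability. The instance can be built in time $2^{O(d)}$, so the stated running time would solve 3-SAT in time $2^{o(d^2)}$. □

### 3.3. Pixel grids

The instances can be placed on the 8-neighbor grid used for segmentation, with all class edges between pixels and $O(m^2)$ edges in total. Call a modular edge *heavy* if its weight exceeds $\sum_e f(\{e\})$, summed over the original edges.

First replace each terminal endpoint of a class edge by a new node, tied to that terminal by a heavy edge. Merge parallel modular edges. Then draw the $n=O(m)$ nonterminal nodes as wires across an $n\times(n+1)$ grid, following the odd–even transposition network that reverses their order. Two wires exchange rows along the two diagonals of a cell, and every two wires are adjacent somewhere.

Join consecutive pixels of each wire by heavy edges in both directions. Place each original edge where its two wires meet, attach terminal edges to any pixel of their wire, and give unused edges weight zero. No iterate cuts a heavy edge, so the run is unchanged. Theorem 4, Corollary 5 and PSPACE-hardness therefore also hold on these grids.

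## 4. A matching upper bound

The next theorem shows that the exponent in Theorem 4 has the right order. Its proof does not use the graph.

**Theorem 6.** *Let $f$ have the form (1), with $k\ge1$, $m\ge2$ and class weights in $[1,2^L]$, where $L\ge\max\{2,\log m\}$. Run the algorithm over any family of feasible sets, from any reference set and with any tie-breaking. Then*

$$T\le(mL)^{O(k\log L)}\qquad\text{and}\qquad T=O(m^{7/2}4^L).$$

### 4.1. Tolls

Let $r(e)=f(\mathcal E)-f(\mathcal E\setminus\{e\})$ and $\psi(\Gamma)=f(\Gamma)-r(\Gamma)$. The function $\psi$ is nondecreasing and submodular; this is the decomposition of Cunningham (1983). The prices (2) become

$$p_B(e)=r(e)+\phi_e(B),\qquad \phi_e(B)=\psi(B\cup\{e\})-\psi(B)\ge0 .$$

For $1\le t<T$, an edge $e\in B_{t+1}\setminus B_t$ *enters* in step $t$ and pays the *toll* $\phi_e(B_t)$. Modular edges pay nothing. The first lemma says that a stretch of the run never pays more than a direct move between its endpoints would.

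**Lemma 7.** *For $1\le a<b\le T$,*

$$\sum_{t=a}^{b-1}\ \sum_{e\in B_{t+1}\setminus B_t}\phi_e(B_t)\ \le\sum_{e\in B_b\setminus B_a}\phi_e(B_a). \tag{8}$$

*Moreover, among any $m+2$ consecutive steps, some edge pays a positive toll.*

*Proof.* Add the inequality $p_{B_a}(B_{a+1})\le p_{B_a}(B_b)$ to the inequalities $p_{B_t}(B_{t+1})\le p_{B_t}(B_t)=r(B_t)$ for $a<t<b$. The terms in $r$ cancel, leaving (8).

Let $Z_t=\{e:\phi_e(B_t)=0\}$. By submodularity, $\psi(Z_t)=\psi(B_t)$. If step $t$ is free of tolls, then $B_{t+1}\subseteq Z_t$, and submodularity gives $Z_{t+1}\subseteq Z_t$.

If step $t+1$ is also free, then $B_{t+2}\subseteq Z_t$, and the optimality of $B_{t+1}$ gives $r(B_{t+1})\le r(B_{t+2})$. Since $f$ falls, $\psi$ must fall, and so $Z_{t+2}\subsetneq Z_{t+1}$. This can happen at most $m$ times in a row. □

**Lemma 8.** *Let $S$ be a class of total weight $W$ and let $e\in S\setminus B$ have weight $w$. Put $x=w(B\cap S)$ and $y=W-x-w$. Then $\phi_e(B)$ equals*

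$$\Phi(w,y)=\sqrt{W-w}+\sqrt{W-y}-\sqrt W-\sqrt{W-w-y}=\frac14\int_0^w\!\!\int_0^y\frac{d\beta\,d\alpha}{(x+\alpha+\beta)^{3/2}} . \tag{9}$$

*For fixed $W$, the function $\Phi$ is symmetric and nondecreasing in each argument. For $y>0$,*

$$\frac18\ \le\ \Phi(w,y)\cdot\frac{\sqrt{W(W-w)(W-y)}}{wy}\ \le\ 4 . \tag{10}$$

*Proof.* Equation (9) and monotonicity follow by direct calculation. Let $a,b,c,d$ be the square roots of $x$, $x+w$, $x+y$ and $W$. Then

$$\Phi=\frac w{a+b}-\frac w{c+d}=\frac{wy\,(a+b+c+d)}{(a+b)(a+c)(b+d)(c+d)} .$$

Both $b$ and $c$ lie between $a$ and $d$, and $b+c\ge d$. Hence $\Phi$ lies between $wy/(8bcd)$ and $4wy/(bcd)$. □

In particular, every positive toll lies in $[\frac18(m2^L)^{-3/2},\,2^{L/2}]$.

### 4.2. Ranks

A *window* is an interval of indices in $\{1,\dots,T\}$, and its length is its number of steps. An edge *moves* in a window if it belongs to some but not all of its iterates. For a class $S$ and a window, define:

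- $\mu$, the largest weight of a moving edge of $S$;
- $X$, the smallest value of $w(B_t\cap S)$;
- $Y$, the total weight of the edges of $S$ that lie in none of the iterates.

The *rank* of $S$ is infinite if none of its edges moves. Otherwise it is

$$\begin{cases}0&\text{if } Y<\mu,\\ 1&\text{if } X<\mu\le Y,\\ 2+\lfloor\log\log 2\kappa\rfloor&\text{if }\kappa:=\min\{X,Y\}/\mu\ge1.\end{cases}$$

In a subwindow, $\mu$ can only fall and $X,Y$ can only grow, so no rank decreases. Since $\kappa\le m2^L\le4^L$, finite ranks are $O(\log L)$.

**Lemma 9.** *There is a number $P=O(m^6L)$ such that every window of length $\ell\ge P$ has a subwindow of length at least $\ell/P$ in which some class has a larger rank.*

*Proof.* Put $\Lambda=100m^3$. Take $Q$ consecutive parts of the window, each of length $\lfloor\ell/Q\rfloor$, and set $P=8(m+1)Q$. We choose $Q$ below. By Lemma 7, every part contains a positive toll.

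Label each part with an edge that pays its largest toll, and with that toll rounded up to a power of two. There are $O(mL)$ labels. For a suitable $Q=O(m^5L)$, some label $(e^*,\tau)$ therefore occurs at least $2m\Lambda+1$ times. Let $J$ and $J'$ be the first and last parts with this label. Every toll paid in $J$ or $J'$ is at most $\tau$.

Apply (8) from the start $a$ of $J$ to the end $b$ of $J'$. Mark one entry of each edge in $B_b\setminus B_a$. The unmarked entries of $e^*$ pay at least $m\Lambda\tau$ in total. Hence some edge $e\in B_b\setminus B_a$, with marked entry in step $t$, satisfies

$$\phi_e(B_a)-\phi_e(B_t)\ge\Lambda\tau . \tag{11}$$

This edge belongs to a class $S$, of total weight $W$. Since $e$ moves, the rank of $S$ is finite.

We show that deleting at most $m$ steps from $J$ or from $J'$ leaves only subwindows in which $S$ has a larger rank. The longest of them has length at least $(\lfloor\ell/Q\rfloor-m)/(m+1)\ge\ell/P$. Below, $\mu,X,Y$ and $\kappa$ refer to the original window.

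*Rank 0.* As $\phi_e(B_a)>0$, the set $S\setminus B_a$ has at least two edges. Let $e_1,e_2$ be the two heaviest, with weights $w_1\ge w_2$, and let $w_1+y$ be the total weight of this set.

The function $v\mapsto\Phi(v,w_1+y-v)$ is concave and symmetric about $(w_1+y)/2$. Either $e=e_1$ or $w(e)\le\min\{w_1,y\}$, and in both cases $\phi_e(B_a)\le\Phi(w_1,y)$. Furthermore, $y\le mw_2$ and $W-y\ge w_2$, so $W-w_2\le(m+1)(W-y)$. By (10) and (11),

$$\Lambda\tau\le\Phi(w_1,y)\le32m\sqrt{m+1}\;\Phi(w_1,w_2).$$

It follows that $\Phi(w_1,w_2)>\tau$.

While $e_1$ and $e_2$ are both outside the current set, entering costs at least $\Phi(w_1,w_2)$ for each of them, and for every other edge of $S$ of weight at least $w_1$. By induction, none of these edges enters during $J$. Delete the at most $m$ steps in which one of them leaves. In each remaining subwindow, $e_1$ stays outside and outweighs every moving edge of $S$. The rank there is at least 1.

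*Rank 1.* By (11), $\sqrt{w(e)}\ge\Lambda\tau$. Let $h_u$ be the largest weight in $B_u\cap S$, or zero if this set is empty. Then $h_b\ge w(e)$.

Suppose that $h_{u+1}>h_u$ in some step of $J'$, and take the last such step. An edge of weight $v=h_{u+1}\ge h_b$ enters, with $x\le mv$ and $y\ge Y\ge\mu\ge v$. By (9), it pays at least

$$\frac{v^2}{4(x+2v)^{3/2}}\ge\frac{\sqrt v}{4(m+2)^{3/2}}>\tau ,$$

a contradiction. Hence $h_u$ is nonincreasing on $J'$. Delete the at most $m$ steps in which it falls. In each remaining subwindow, its constant value is at most $w(B_u\cap S)$ and at least the weight of every moving edge of $S$. The rank there is at least 2.

*Rank at least 2.* Now $X,Y\ge\mu$. The value $w(B_u\cap S)$ varies by at most $m\mu$ over the window, and $|\partial_x\pi(w,x)|\le w/(4x^{3/2})$. Thus (11) gives

$$\Lambda\tau\le\frac{m\mu^2}{4X^{3/2}} .$$

Suppose an edge of $S$ of weight $v$ enters during $J$. At that step, $y\ge Y$ and $W-y\le X+m\mu\le(m+1)X$. Thus (10) gives

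$$\tau\ge\frac{vY}{8W\sqrt{(m+1)X}} .$$

Since $W\le X+Y+m\mu\le(m+2)\max\{X,Y\}$, these two inequalities imply

$$v\le\frac{2m\sqrt{m+1}}{\Lambda}\cdot\frac{W\mu^2}{XY}\le\frac{2m(m+2)\sqrt{m+1}}{\Lambda}\cdot\frac\mu\kappa\le\frac{\mu}{2\kappa}.$$

Edges of $S$ heavier than $\mu/(2\kappa)$ can therefore only leave during $J$. Delete the at most $m$ steps in which they do. In each remaining subwindow, either no edge of $S$ moves, or the new ratio $\kappa'$ satisfies $2\kappa'\ge(2\kappa)^2$. The rank increases in both cases. □

*Proof of Theorem 6.* Start with the whole run and apply Lemma 9 repeatedly. Ranks can increase only $O(k\log L)$ times in total, so $T\le P^{O(k\log L)}$.

For the second bound, (8) shows that all tolls sum to at most $m2^{L/2}$. Hence at most $8m^{5/2}4^L$ steps pay a positive toll. By Lemma 7, at most $m+1$ consecutive steps pay none. □

## 5. Other related work

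The oracle lower bound of Jegelka and Bilmes (2011b) limits the approximation factor of every polynomial-time algorithm, but it does not address convergence. Iyer et al. (2013) extend bound minimization to general constraints. For differences of submodular functions, Iyer and Bilmes (2012) point to the PLS-hardness of local search as an obstacle to exact convergence. That argument uses nonmonotone objectives and does not cover (1). We know of no earlier superpolynomial lower bound or subexponential upper bound for the iteration (2) on these costs.

Several ingredients have precedents. Gadgets that restart one another drive the lower bounds for $k$-means of Arthur and Vassilvitskii (2006) and Vattani (2011). PSPACE-hardness of an algorithm's output is known for the simplex method (Fearnley & Savani, 2015) and for $k$-means (Roughgarden & Wang, 2016). Evaluating circuits with geometrically decreasing capacities goes back to Goldschlager et al. (1982). Inequality (8) resembles the dissipation estimates for rate-independent systems (Mielke & Theil, 2004).

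A bound of the form $n^{\Theta(\log n)}$ is also known for the number of parametric shortest paths (see Gajjar & Radhakrishnan, 2019). There the logarithm comes from repeatedly halving a path. Here it comes from repeatedly squaring a ratio of weights, which is why Theorem 6 holds for every feasible family.

## 6. Discussion

For square-root classes and weights with polynomially many bits, each class contributes $\Theta(\log m)$ to the exponent of the worst-case iteration count, as long as $k\le m^c$. With linearly many classes, stopping even one step early can forfeit a factor of order $\sqrt m$, which is all that the iterations can ever gain.

The lower bounds need a wide range of weights. By Theorem 6, the iteration count is polynomial whenever the ratio between class weights is polynomial, whatever the unary terms are. The hardness results concern the particular cut that the algorithm returns, and do not show that finding some other fixed point is hard. Positive thresholds, other discount functions and other modular upper bounds are not covered here. Lemma 7 holds for every submodular cost and may be a starting point for other discounts.
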